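\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\func}{\mathbf{f}}
\newcommand{\enc}{\mathbf{u}_{\mathrm e}}
\newcommand{\dec}{\mathbf{u}_{\mathrm d}}
\newcommand{\Ropt}{\mathcal{R}^*}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{General Coded Computing: Instance-Optimal Adversarial Robustness in Every Dimension}
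\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General coded computing uses $N$ workers, of which $\gamma$ may be adversarial, to approximate a smooth function on a batch of $K$ inputs in $\R^d$. The known guarantee for the average squared error is of order $(\gamma/N)^{6/5}$, with a constant that depends on the batch. It leaves open how accurately a given batch can be computed.

This paper characterizes the minimax error batch by batch. We define a packing profile $P_n$, which depends only on the distances between the inputs, and prove that the minimax error per output coordinate lies between $P_{\lceil CN/\gamma\rceil}$ and $P_{\lceil cN/\gamma\rceil}$. The lower bound always holds. The upper bound holds once $N/K$ exceeds a constant multiple of an arbitrarily small power of $\min\{\gamma,d,K\}$. The constants depend only on that power, and not on the batch or the dimension. In fixed dimension we obtain a characterization for all $N$, $K$ and $\gamma$: up to constant factors in the values and the indices, the error is $Q_N+\frac{\gamma}{N}Q_{N/\gamma}$, where $Q_n$ is the cost of clustering the batch with $n$ centers. In doubling dimension $D$, this clustering formula can overestimate the error by a factor of order $D^4$, and this is the largest possible gap between its second term and the packing profile. Our decoder runs in polynomial time.
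\end{abstract}

\section{Introduction}\label{sec:intro}
Coded computing protects a distributed computation by giving the workers combinations of the inputs. The results are then redundant, and the master node can use this redundancy against workers that are slow or dishonest \cite{lcc,bacc,approxifer,letcc}.

For polynomial computations the results form a codeword of an algebraic code, and errors can be corrected exactly \cite{lcc,rudow}. For other functions, Berrut coded computing \cite{bacc} has been combined with error location \cite{approxifer} and with discrete cosine transform codes \cite{borah}. Moradi, Akbarinodehi and Maddah-Ali \cite{source} use smoothing splines for encoding and decoding. For a scalar function with bounded first and second derivatives, they prove that $\gamma=\mathcal O(N^a)$ adversaries among $N$ workers cause an average squared error of $\mathcal O(N^{\frac65(a-1)})$. The extended version \cite{journal} proves the bound $\mathcal O((\gamma/N)^{6/5})$ in all input and output dimensions. To our knowledge, this is the best published convergence guarantee in this model.

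A rate in $N$ alone does not describe the problem fully. The constants in \cite{source,journal} depend on the batch through a Sobolev norm of the encoder. Moreover, replication and majority voting compute $K$ inputs exactly as soon as $N\ge K(2\gamma+1)$. Below this threshold, a two-function argument rules out exact recovery of Lipschitz functions on distinct inputs \cite[Proposition~1]{resyst}, and the achievable accuracy depends on how the inputs are arranged. The geometry of the batch has been used to improve spline encoders \cite{manifold}, but we know of no matching converse. Two neighboring problems are better understood. Regression with corrupted samples has been studied for designs with a density in fixed dimension \cite{zhao,regression}. Without corruptions, Krieg and Sonnleitner \cite{krieg} characterized the quality of a sampling set for Sobolev functions on a domain by a norm of the distance to that set.

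In this paper, we determine the adversarial minimax error of each individual batch, up to a constant factor in the number of workers. The answer is given by a \emph{packing profile} $P_n$. Informally, $P_n$ is the largest value such that the batch contains $n$ disjoint parts, the loss of any one of which causes an error of at least that value. We show that no scheme does better than $P_{\Theta(N/\gamma)}$, and we construct a scheme that attains $P_{\Theta(N/\gamma)}$. The constants do not depend on the dimension, which matters for applications such as neural network inference. It suffices that the redundancy $N/K$ is at least of order $\gamma^{\epsilon}$ for a fixed $\epsilon>0$, whereas replication needs redundancy $2\gamma+1$. In fixed dimension no condition on the redundancy is needed, and the answer can be written in terms of clustering costs.

Several of our tools come from other areas. We use $\ell_1$ decoding over the reals \cite{kashin,candes,dwork}, outlier removal by a vertex cover of a conflict graph \cite{kyng}, and the landmark hierarchy of Thorup and Zwick \cite{tz}. The converse combines the standard two-function argument, used in this area in \cite{regression,resyst}, with the regularization of Lasry and Lions \cite{lasry}. The comparison with clustering uses filtering \cite{linvitter} and random partitions of doubling spaces \cite{ckr,gkl}. The definition of $P_n$ resembles that of higher-order Cheeger constants \cite{lot}. Our contribution is to identify $P_n$ as the quantity that governs adversarial coded computing, and to build a code that attains it.

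Section~\ref{sec:problem} states the model and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:sketch} outlines the proofs, which appear in full in the appendices.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$, and $A^c=[K]\setminus A$ for $A\subseteq[K]$. Vectors are bold, and $\norm{\cdot}$ is the Euclidean norm. For a weight vector $p$, we put $p(A)=\sum_{k\in A}p_k$. A minimum over the empty set is $\infty$. The letters $c$ and $C$ denote positive \emph{absolute} constants, which may change from one occurrence to the next.

\section{Problem Formulation}\label{sec:problem}
Fix $M,\nu,\eta>0$. A differentiable function $f:\R^d\to\R$ is \emph{admissible} if $|f|\le M$, $\norm{\nabla f}\le\nu$, and $\nabla f$ is $\eta$-Lipschitz. Let $\mathcal F$ be the class of functions $\func:\R^d\to\R^m$ whose coordinates are admissible. All results below remain true if these are also required to be $C^2$, as in \cite{journal}.

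The master node holds a batch $X=(\x_1,\dots,\x_K)$ of points in $\R^d$, possibly with repetitions. It has $N$ workers, of which at most $\gamma$ are adversarial, where $1\le\gamma\le N$. The computation has the three steps of \cite{source}.
\begin{enumerate}
\item \textbf{Encoding:} The master node chooses coded inputs $\tilde\x_1,\dots,\tilde\x_N\in\R^d$ and sends $\tilde\x_j$ to worker $j$.
\item \textbf{Computing:} An honest worker $j$ returns $\overline\y_j=\func(\tilde\x_j)$. The adversary knows $\func$, $X$ and the scheme. It selects at most $\gamma$ workers and replaces their results by arbitrary points of $[-M,M]^m$.
\item \textbf{Decoding:} From $\overline\y_1,\dots,\overline\y_N$, the master node computes estimates $\hat\func(\x_1),\dots,\hat\func(\x_K)$.
\end{enumerate}
In \cite{source} the coded inputs are written as $\enc(\beta_j)$ and the estimates as $\dec(\alpha_k)$, with $\enc$ and $\dec$ in second-order Sobolev spaces on $[0,1]$. If the points $\alpha_k$ and $\beta_j$ are distinct, spline interpolation puts every scheme in that form.

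A scheme may depend on $X,N,\gamma,M,\nu,\eta$, but not on $\func$. With $\mathcal A_\gamma$ the set of attacks, the minimax error of the batch is
\begin{equation}\label{eq:risk}
\Ropt(X,N,\gamma):=\inf_{\text{schemes}}\ \sup_{\func\in\mathcal F}\ \sup_{\mathcal A_\gamma}\ \frac1K\sum_{k=1}^K\norm{\hat\func(\x_k)-\func(\x_k)}^2 .
\end{equation}
We abbreviate it by $\Ropt$. It is nonincreasing in $N$, since workers can be ignored, and the zero estimate gives $\Ropt\le mM^2$. We ask three questions: (i) Which property of the batch determines $\Ropt$? (ii) Does the cost of an adversary grow with the dimension? (iii) When can an optimal code be obtained by clustering the inputs?

\section{Proposed Scheme}\label{sec:scheme}
The value and the gradient of an admissible function at one point determine its value at distance $r$ to within
\[
\omega(r):=\min\{M,\ \nu r,\ \eta r^2\},\qquad \omega(\infty):=M.
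\]
The function $\omega$ is nondecreasing, and
\begin{equation}\label{eq:doubling}
\omega(\lambda r)^2\le\lambda^4\omega(r)^2\qquad(\lambda\ge1).
\end{equation}
The scheme computes several such local approximations and protects them to different degrees.

An \emph{anchor} is a triple $a=(o_a,I_a,w_a)$. It consists of a center $o_a\in[K]$, a set $I_a\subseteq[K]$ of inputs that it \emph{serves}, and a weight $w_a\ge0$. Put
\[
V_a:=\operatorname{span}\{\x_k-\x_{o_a}:k\in I_a\},\qquad b_a:=\dim V_a,\qquad e_a:=\lfloor4\gamma w_a\rfloor,\qquad r_a(k):=\norm{\x_k-\x_{o_a}}.
\]
Each anchor has its own workers, and $2e_a+1$ of them receive $\x_{o_a}$. If $b_a\ge1$, let $L_a$ be the least even integer that is at least $\max\{2b_a,16e_a/c_0^2\}$, where $c_0$ is the absolute constant in Kashin's theorem (Appendix~\ref{app:prelim}). That theorem gives a linear map $\G_a:V_a\to\R^{L_a}$ such that
\begin{equation}\label{eq:kashin}
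\norm{\G_a\bxi}=\norm{\bxi},\qquad \norm{\G_a\bxi}_1\ge c_0\sqrt{L_a}\,\norm{\bxi}\qquad(\bxi\in V_a).
\end{equation}
Write $(\G_a\bxi)_j=\langle\vv_j,\bxi\rangle$ with $\vv_j\in V_a$. A further $L_a$ workers receive
\begin{equation}\label{eq:queries}
\x_{o_a}+\tau_a\vv_j\quad(j\in[L_a]),\qquad \tau_a:=\frac{c_0\,r_a^{\min}}{4\sqrt{b_a}},
\end{equation}
where $r_a^{\min}$ is the least nonzero value of $r_a(k)$ on $I_a$. Every coded input is thus an affine combination of the inputs.

\subsection{Decoder Design}\label{sec:decoder}
The output coordinates are decoded separately, so we describe the case $m=1$.
\begin{enumerate}
\item \emph{Local decoding.} For each anchor $a$, let $\mu_a$ be the median of the $2e_a+1$ results at its center. For the workers in \eqref{eq:queries}, form $\chi_j=(\overline y_j-\mu_a)/\tau_a$. Let $\hat\bxi_a$ minimize $\norm{\bchi-\G_a\bxi}_1$ over $V_a$, with $\hat\bxi_a=\mathbf 0$ if $b_a=0$. For $k\in I_a$ and $r=r_a(k)$, put
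\[
\phi_a(k):=\begin{cases}
\mu_a+\langle\hat\bxi_a,\x_k-\x_{o_a}\rangle&\text{if }\omega(r)=\eta r^2,\\
\mu_a&\text{if }\omega(r)=\nu r<\eta r^2,\\
0&\text{otherwise.}
\end{cases}
\]
\item \emph{Removal of conflicts.} Join $a$ and $a'$ by an edge if $|\phi_a(k)-\phi_{a'}(k)|>\omega(r_a(k))+\omega(r_{a'}(k))$ for some $k\in I_a\cap I_{a'}$. Discard a vertex cover of this graph whose weight is at most twice the minimum.
\item \emph{Estimation.} Among the remaining anchors that serve $k$, take one with the least $r_a(k)$ and output $\phi_a(k)$, clipped to $[-M,M]$. If there is none, output $0$.
\end{enumerate}
The first step consists of medians and linear programs, and the second takes polynomial time by \cite{bye}. For a set $T$ of anchors, define
\[
\Delta_T(k):=\min\{r_a(k):a\notin T,\ k\in I_a\}.
\]
The next proposition reduces corruptions of workers to erasures of anchors.

\begin{proposition}\label{prop:anchor}
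For every finite family of anchors, the scheme uses at most $C\sum_a(1+b_a+\gamma w_a)$ workers. For every $\func\in\mathcal F$ and every attack, its average squared error is at most
\[
9m\max_{T:\,w(T)<1}\ \frac1K\sum_{k=1}^K\omega(\Delta_T(k))^2 .
\]
\end{proposition}

\subsection{Encoder Design}\label{sec:encoder}
For $\y\in\R^d$ and $S\subseteq[K]$, let $\delta(\y,S):=\min_{l\in S}\norm{\y-\x_l}$.

\begin{definition}
The \emph{loss} of a set $A\subseteq[K]$ is
\[
W(A):=\frac1K\sum_{k=1}^K\omega\big(\delta(\x_k,A^c)\big)^2 .
\]
The \emph{packing profile} and the \emph{clustering cost} of the batch are
\[
P_n:=\max_{\substack{A_1,\dots,A_n\subseteq[K]\\ \text{pairwise disjoint}}}\ \min_{i\in[n]}W(A_i)\quad(n\ge1),\qquad\qquad
Q_n:=\min_{|S|\le n}W(S^c)\quad(n\ge0).
\]
\end{definition}
Only the indices in $A$ contribute to $W(A)$. Both sequences are nonincreasing, and $P_1=Q_0=M^2$. The following lemma tells the encoder where to put the redundancy.

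\begin{lemma}\label{lem:weights}
For every $n\ge1$ there is $p\in[0,\infty)^K$ with $p([K])\le8n$ such that every $A\subseteq[K]$ with $p(A)<1$ satisfies $W(A)\le32P_n$.
\end{lemma}

Fix $n$ and such a vector $p$. For nonempty $S\subseteq[K]$, let $\pi_S(k)\in S$ be the index of a point nearest to $\x_k$, with ties broken in a fixed way. Put
\[
d_0:=\min\{d+1,K\},\qquad \kappa:=\min\{\gamma,d+1,K\}.
\]
Every anchor satisfies $1+b_a\le d_0$ and $b_a\le|I_a|$. We use three families of anchors.

\emph{(a) Hierarchical design.} Fix an integer $t\ge1$. Let $S_0=[K]$. For $0\le i<t$, form $S_{i+1}$ from $S_i$ by keeping the index $1$, and keeping each other index independently with probability $\kappa^{-1/t}$. A suitable realization is fixed in Appendix~\ref{app:upper}, so the scheme is deterministic. There is one anchor $(i,o)$ with center $o$ for each $0\le i\le t$ and $o\in S_i$.
\begin{itemize}
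\item If $i<t$, it serves $\{k:\norm{\x_k-\x_o}<\delta(\x_k,S_{i+1})\}$ and has weight $p(\pi_{S_i}^{-1}(o))$. These sets are the clusters of \cite{tz}.
\item If $i=t$ and $\kappa=d_0$, it serves $[K]$ and has weight $p(\pi_{S_t}^{-1}(o))$.
\item If $i=t$ and $\kappa=\gamma<d_0$, it serves $\pi_{S_t}^{-1}(o)$ and has weight $1$.
\end{itemize}

\emph{(b) Full-gradient design.} Fix $q\ge1$ and a nonempty set $S$ attaining $Q_q$. Use the anchors $(o,[K],p(\pi_S^{-1}(o)))$ for $o\in S$.

\emph{(c) Two-level design.} Take a nonempty set $S$ attaining $Q_n$. Use the anchors $(o,\pi_S^{-1}(o),1)$ for $o\in S$. If $Q_n>0$, add the anchors
\[
\Big(k,\ \{k\},\ \frac{n\,\omega(\delta(\x_k,S))^2}{KQ_n}\Big),\qquad k\in[K].
\]

\section{Theoretical Guarantees}\label{sec:theory}
The statements in this section hold for every batch and all $d,m,K,M,\nu,\eta$. We begin with a bound that applies to every encoder and decoder.

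\begin{theorem}[Impossibility Result]\label{th:lower}
Let $n_0=\lfloor N/(2\gamma+1)\rfloor+1$. Then
\[
\Ropt\ge\frac{m}{240^2}\max\{P_{n_0},\,Q_N\}.
\]
\end{theorem}

The three designs give the following upper bounds.

\begin{theorem}[Achievability]\label{th:upper}
There is an absolute constant $C$ such that the following hold for all positive integers $n,t,q$.
\begin{itemize}
\item[(a)] If $N\ge Ct\,(\gamma n+K\kappa^{1/t})$, then $\Ropt\le Cmt^4P_n$.
\item[(b)] If $N\ge C(\gamma n+dq)$, then $\Ropt\le Cm(P_n+Q_q)$.
\item[(c)] If $N\ge C(\gamma n+K)$, then $\Ropt\le 9mQ_n/n$.
\end{itemize}
\end{theorem}

Theorem~\ref{th:lower} and part (a) together give our main result.

\begin{corollary}[Minimax Error of Every Batch]\label{cor:main}
There are absolute constants $c,C>0$ such that, for every integer $t\ge1$ and every $N\ge CtK\kappa^{1/t}$,
\begin{equation}\label{eq:main}
m\,P_{\lceil CN/\gamma\rceil}\ \le\ \Ropt(X,N,\gamma)\ \le\ m\,P_{\lceil cN/(t^5\gamma)\rceil}.
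\end{equation}
The lower bound holds without the condition on $N$.
\end{corollary}

\begin{remark}[Optimality]
Fix $t$. Whatever worst-case error any scheme attains on a batch with $N$ workers, the hierarchical design attains it on the same batch with $\mathcal O(N+K\kappa^{1/t})$ workers. The implied constant depends only on $t$. The converse also covers interactive and randomized schemes (Remark~\ref{rem:adaptive}).
\end{remark}

\begin{remark}[A Constant Fraction of Adversaries]
For $\gamma=\mu N$, the error of the smoothing spline decoder does not vanish \cite{source,journal}. Corollary~\ref{cor:main} describes the best decoder in this regime. For every batch and all large $N$, its error lies between $mP_{\lceil C/\mu\rceil}$ and $mP_{\lceil c/\mu\rceil}$.
\end{remark}

Next we compare the packing profile with the clustering cost. Let $B(k,r):=\{l:\norm{\x_l-\x_k}\le r\}$. The \emph{doubling dimension} of the batch is the least $D$ such that every $B(k,r)$ is covered by at most $2^D$ sets $B(l,r/2)$. A volume argument gives $D\le d\log_25$, and clearly $D\le\log_2K$.

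\begin{theorem}\label{th:compare}
For every $n\ge1$,
\[
P_{2n}\le\frac{Q_n}{n}\qquad\text{and}\qquad\frac{Q_{8n}}{n}\le C(1+D)^4P_n .
\]
The order $(1+D)^4$ cannot be improved. For every $d\ge40$ there is a batch in $\R^d$ such that $Q_{n^2}/n\ge c\,d^4P_n>0$ for $n=2^d$.
\end{theorem}

This yields explicit bounds with no condition on $N/K$.

\begin{corollary}[Convergence Rate]\label{cor:rate}
For all $1\le\gamma\le N$,
\begin{equation}\label{eq:allN}
cm\Big[Q_N+\frac{\gamma}{(1+D)^4N}\,Q_{8\lceil N/\gamma\rceil}\Big]\ \le\ \Ropt\ \le\ Cm\Big[Q_{\lfloor cN/d\rfloor}+\frac{\gamma}{N}\,Q_{\lfloor cN/\gamma\rfloor}\Big].
\end{equation}
If $N\ge CK$, the term $Q_{\lfloor cN/d\rfloor}$ can be deleted. In particular, let $s\ge1$, and suppose that for every $n$ the batch is covered by $n$ balls of radius $Ln^{-1/s}$. If $N\ge C(K+\gamma)$, then in every ambient dimension
\begin{equation}\label{eq:rate}
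\Ropt\le Cm\eta^2L^4(\gamma/N)^{1+4/s}.
\end{equation}
\end{corollary}

To compare with \cite{source,journal}, let $\enc$ be any spline encoder that interpolates the inputs. Its image is a curve of length at most $\norm{\enc'}_{L^2[0,1]}$. Hence \eqref{eq:rate} applies with $s=1$ and $L=\norm{\enc'}_{L^2[0,1]}$, and already this special case improves on the exponent $6/5$. The bounds \eqref{eq:main} and \eqref{eq:allN} do not involve a curve through the batch, which can be very long in high dimension.

\begin{remark}[Limitations]
When $N\ge CK$ but $N/K$ is below every fixed power of $\kappa$, our bounds are not tight uniformly in the dimension. In this range \eqref{eq:allN} leaves a factor $(1+D)^4\le(1+\log_2K)^4$. Also, the weights in Lemma~\ref{lem:weights} solve a linear program with exponentially many constraints, and we do not claim that they can be found efficiently. Design (c) avoids them: its analysis applies to any $n$ centers, with their clustering cost in place of $Q_n$. Finally, we assume exact real arithmetic, as in \cite{source}.
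\end{remark}

\section{Examples}\label{sec:examples}
Let $d=K\ge2$ and $\x_k=r\mathbf e_k$, where $\mathbf e_k$ is the $k$-th unit vector and $0<r\le1$. Then $P_n\le4\eta^2r^4$ for $n\ge2$, and $Q_n\le4\eta^2r^4$ for $n\ge1$. Put $\sigma=\min\{M,\nu,\eta\}$. For every unit vector $\vv$, the function $g_\vv(\x)=\sigma\sin\langle\vv,\x\rangle$ is admissible, and
\[
\frac1K\sum_k g_\vv(\x_k)^2\ge\frac{\sigma^2r^2}{4K}.
\]

\emph{A condition on $N/K$ is necessary.} If $N<K$, choose $\vv$ orthogonal to all coded inputs. The functions $g_\vv$ and $-g_\vv$ give the same results, so $\Ropt\ge m\sigma^2r^2/(4K)$. As $r\to0$, this exceeds every fixed multiple of $\eta^2r^4$. Take $\gamma=1$ and $N=K-1$ with $K$ large. It follows that the upper bound in \eqref{eq:main} does not extend to $N<K$, and that the factor $d$ in Theorem~\ref{th:upper}(b) is needed.

\emph{Coding is necessary.} Suppose that every worker receives a raw input and that $N<K(2\gamma+1)$. Some $\x_k$ is then sent to at most $2\gamma$ workers, and $g_{\mathbf e_k}$ vanishes at the other inputs. The adversary can make $\pm g_{\mathbf e_k}$ indistinguishable, as in Appendix~\ref{app:lower}. Every decoder therefore has error at least $m\sigma^2r^2/(4K)$. In contrast, design (c) has error at most $36m\eta^2r^4$ with $C(K+\gamma)$ workers.

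\section{Proof Sketch}\label{sec:sketch}
For Theorem~\ref{th:lower}, take $n_0$ disjoint sets of inputs. Their Voronoi regions are disjoint, so one region contains at most $2\gamma$ coded inputs. We construct an admissible function supported in that region whose mean square on the batch is comparable to the loss of the set. The adversary can hide its sign. We obtain this function by regularizing the squared distance to the boundary of the region, which costs only an absolute constant.

Lemma~\ref{lem:weights} shows that such disjoint sets are the only obstruction. If suitable weights do not exist, duality gives a distribution on sets of large loss under which every index is rarely covered. We draw $2n$ sets from it and assign each index to the set in which it lies deepest. With positive probability, $n$ of the resulting disjoint sets have loss greater than $P_n$, which is impossible.

For Theorem~\ref{th:upper}, the adversary can overwhelm anchors of total weight at most $1/4$, and the decoder discards weight at most $1/2$. It remains to find, for each input, a nearby surviving anchor that knows the derivative in the direction of that input. Computing a full gradient at every input would take about $Kd_0$ workers. The hierarchy needs only $\mathcal O(tK\kappa^{1/t})$ directions in total, and it increases distances by a factor of at most $2t+1$.

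For Theorem~\ref{th:compare}, we give each input the radius at which its ball reaches weight $1$. These radii bound the clustering cost. A random partition into sets of weight less than $1$ keeps each input at a depth of order $1/(1+D)$ times its radius. A fine grid in the cube shows that this loss is unavoidable, because almost all of a small subset of the cube lies near the boundary of that subset.

\appendices
\section{Preliminaries}\label{app:prelim}
We use the following known results.
\begin{itemize}
\item \emph{Kashin's theorem} \cite{kashin}. There is an absolute constant $c_0>0$ such that, for every even $L$, the space $\R^L$ has a subspace of dimension $L/2$ on which $\norm{\z}_1\ge c_0\sqrt L\norm{\z}$.
\item \emph{Vertex cover} \cite{bye}. In a graph with nonnegative vertex weights, a vertex cover of at most twice the minimum weight can be found in polynomial time.
\item \emph{Semiconvex and semiconcave functions} \cite{lasry,cannarsa}. Let $h:\R^d\to\R$. If $h+\frac\lambda2\norm{\cdot}^2$ is convex and $h-\frac\lambda2\norm{\cdot}^2$ is concave, then $h$ is differentiable and $\nabla h$ is $\lambda$-Lipschitz.
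\item \emph{Gaussian isoperimetry} \cite{borell}. Let $\Phi$ be the standard normal distribution function. If a Borel set in $\R^d$ has standard Gaussian measure $\Phi(u)$, its closed $r$-neighborhood has measure at least $\Phi(u+r)$. Applying $\Phi$ to each coordinate is a $1$-Lipschitz map that carries this measure to the uniform measure on $[0,1]^d$. Hence the same inequality holds for volume in the cube.
\end{itemize}

The loss $W$ is monotone under inclusion. For disjoint $A$ and $A'$,
\begin{equation}\label{eq:super}
W(A\cup A')\ge W(A)+W(A'),
\end{equation}
because each index contributes to at most one term on the right, and it contributes at least as much on the left. Grouping $jn$ disjoint sets into $n$ unions of $j$ sets therefore gives
\begin{equation}\label{eq:scale}
P_{jn}\le P_n/j\qquad(j,n\ge1).
\end{equation}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\begin{lemma}\label{lem:bump}
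Let $Z\subseteq\R^d$ be closed, and let $\rho$ be the distance to $Z$. There is an admissible $g$ with $g=0$ on $Z$ and $g\ge\omega(\rho)/60$ everywhere.
\end{lemma}
\begin{proof}
If $Z$ is empty, take $g=M$. Otherwise, define the sup-convolution
\[
h(\x):=\sup_{\y\in\R^d}\big[\rho(\y)^2-2\norm{\x-\y}^2\big].
\]
The choice $\y=\x$ and the inequality $\rho(\y)^2\le2\rho(\x)^2+2\norm{\x-\y}^2$ show that $\rho^2\le h\le2\rho^2$. The function $h+2\norm{\cdot}^2$ is a supremum of affine functions, so it is convex. Also,
\[
h(\x)-2\norm{\x}^2=\sup_\y\big[(\rho(\y)^2-\norm{\y}^2)-\norm{\y-2\x}^2\big].
\]
Here $\rho(\y)^2-\norm{\y}^2=\inf_{\z\in Z}(\norm{\z}^2-2\langle\y,\z\rangle)$ is concave. The bracket is thus jointly concave in $(\x,\y)$, and its supremum over $\y$ is concave in $\x$. It follows that $\nabla h$ is $4$-Lipschitz. Since $0\le h(\x-\nabla h(\x)/4)\le h(\x)-\norm{\nabla h(\x)}^2/8$, we also have $\norm{\nabla h}^2\le8h$.

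For $u>0$, let
\[
\Psi(u):=\frac1M+\frac1{\nu\sqrt u}+\frac1{\eta u},\qquad \psi(u):=\frac1{\Psi(u)},
\]
and let $\psi(0)=0$. Then $\omega(\sqrt u)/3\le\psi(u)\le\omega(\sqrt u)$. We have $0\le-u\Psi'\le\Psi$ and $0\le u^2\Psi''\le2\Psi$. From $\psi'=-\Psi'/\Psi^2$ and $\psi''=2(\Psi')^2/\Psi^3-\Psi''/\Psi^2$, we get
\[
0\le\psi'(u)\le\psi(u)/u,\qquad|\psi''(u)|\le2\psi(u)/u^2 .
\]
Put $g=\psi(h)/20$. Then $g=0$ on $Z$ and $\omega(\rho)/60\le g\le M$. Outside $Z$ the gradient of $g$ is locally Lipschitz, and
\[
\norm{\nabla g}\le\frac{\sqrt8\,\psi(h)}{20\sqrt h}\le\min\{\nu,\eta\sqrt h\},\qquad
\norm{\nabla^2g}_{\mathrm{op}}\le\frac{8h|\psi''(h)|+4\psi'(h)}{20}\le\frac{\psi(h)}h\le\eta,
\]
the second bound holding almost everywhere. Since $0\le g\le\eta\rho^2$, the function $g$ has gradient zero at every point of $Z$. The first bound shows that $\nabla g$ is continuous there. Thus $\nabla g$ is $\eta$-Lipschitz on each segment whose interior avoids $Z$. Any other segment can be cut at its first and last points in $Z$, where $\nabla g$ vanishes. Hence $\nabla g$ is $\eta$-Lipschitz on $\R^d$.
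\end{proof}

For $A\subseteq[K]$, define the open set $U_A:=\{\y:\delta(\y,A)<\delta(\y,A^c)\}$. It consists of the points all of whose nearest inputs have indices in $A$. So disjoint sets $A$ give disjoint sets $U_A$. If $k\in A$ and $\y\notin U_A$, then $\delta(\y,A^c)\le\delta(\y,A)\le\norm{\y-\x_k}$, and hence $\delta(\x_k,A^c)\le2\norm{\y-\x_k}$. Apply Lemma~\ref{lem:bump} with $Z=\R^d\setminus U_A$ and use \eqref{eq:doubling}. We obtain an admissible $g_A$ that vanishes outside $U_A$ and satisfies
\begin{equation}\label{eq:bump}
\frac1K\sum_kg_A(\x_k)^2\ge\frac{W(A)}{240^2}.
\end{equation}

Fix a scheme, and suppose that at most $2\gamma$ workers have their coded input in $U_A$. Split these workers into sets $J_+$ and $J_-$, each of size at most $\gamma$. Let $\func_\pm=\pm(g_A,\dots,g_A)$. Consider the results that agree with $\func_+$ on $J_+$, agree with $\func_-$ on $J_-$, and are zero elsewhere. They arise from $\func_+$ by corrupting $J_-$, and from $\func_-$ by corrupting $J_+$. The estimates are the same in both cases. By the parallelogram identity and \eqref{eq:bump}, the mean of the two errors is at least $mW(A)/240^2$.

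We apply this twice. First, let $A_1,\dots,A_{n_0}$ attain $P_{n_0}$. Since $n_0(2\gamma+1)>N$, some $U_{A_i}$ contains the coded inputs of at most $2\gamma$ workers, and $W(A_i)\ge P_{n_0}$. Second, choose the index of one nearest input for each coded input, and call the resulting set $S$. Then $U_{S^c}$ contains no coded input, and $W(S^c)\ge Q_N$. This proves the theorem.

The bound also holds for $C^\infty$ functions. Apply Lemma~\ref{lem:bump} to the closed $\epsilon$-neighborhood of $Z$, and convolve with a smooth probability density supported in the ball of radius $\epsilon$. The result is admissible, vanishes on $Z$, and is at least $\omega((\rho-2\epsilon)_+)/60$. Use it in the argument above and let $\epsilon\to0$.\hfill$\square$

\begin{remark}\label{rem:adaptive}
Suppose that the master node may randomize and may choose each coded input after seeing earlier results. Each worker still performs one evaluation, and the adversary may corrupt a worker after seeing its input. Let $A_1,\dots,A_n$ attain $P_n$ for $n=\lceil2N/\gamma\rceil$, and run the scheme with all results equal to zero. For some $i$, the expected number of coded inputs in $U_{A_i}$ is at most $\gamma/2$. With probability at least $1/2$, this number is at most $\gamma$. The adversary can then produce the all-zero run under both $\pm(g_{A_i},\dots,g_{A_i})$. So the worst-case expected error is at least $mP_n/(2\cdot240^2)$.
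\end{remark}

\section{Proof of Proposition~\ref{prop:anchor}}
Anchor $a$ uses at most $C(1+b_a+e_a)$ workers, which gives the first claim. For the second, it suffices to treat one output coordinate $f$. Call $a$ \emph{broken} if more than $e_a$ of its workers are adversarial.

\begin{lemma}\label{lem:local}
If $a$ is not broken, then $|\phi_a(k)-f(\x_k)|\le\omega(r_a(k))$ for all $k\in I_a$.
\end{lemma}
\begin{proof}
We drop the subscript $a$. A majority of the results at the center are correct, so $\mu=f(\x_o)$. This settles the indices with $r(k)=0$, and in particular the case $b=0$.

Let $b\ge1$. Let $\bxi$ be the orthogonal projection of $\nabla f(\x_o)$ onto $V$, and put $\bzeta=\bchi-\G\bxi$ and $\z=\G(\hat\bxi-\bxi)$. Let $J\subseteq[L]$ be the set of adversarial workers in \eqref{eq:queries}, and let $H=[L]\setminus J$. Taylor's formula gives $|\zeta_j|\le\eta\tau\norm{\vv_j}^2/2$ for $j\in H$. Since $\G$ is an isometry, $\sum_j\norm{\vv_j}^2=b$. Hence $\norm{\bzeta_H}_1\le\eta\tau b/2$.

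The choice of $\hat\bxi$ gives $\norm{\bzeta-\z}_1\le\norm{\bzeta}_1$. Applying the triangle inequality separately on $H$ and on $J$, we get
\[
\norm{\z_H}_1-\norm{\z_J}_1\le2\norm{\bzeta_H}_1\le\eta\tau b .
\]
By \eqref{eq:kashin} and $L\ge16e/c_0^2$, we have $\norm{\z_J}_1\le\sqrt e\norm{\z}\le\norm{\z}_1/4$. Therefore $\norm{\z}_1\le2\eta\tau b$, and
\[
\norm{\hat\bxi-\bxi}\le\frac{2\eta\tau b}{c_0\sqrt L}\le\frac{2\eta\tau\sqrt b}{c_0}=\frac{\eta r^{\min}}2 .
\]
Let $k\in I$ and $r=r(k)\ge r^{\min}$. Since $\x_k-\x_o\in V$, the affine estimate has error at most $\eta r^2/2+\eta r^{\min}r/2\le\eta r^2$. The estimate $\mu$ has error at most $\nu r$, and the estimate $0$ has error at most $M$. The definition of $\phi(k)$ selects the smallest of these three bounds.
\end{proof}

A broken anchor has more than $4\gamma w_a$ adversarial workers. Different anchors use different workers, so the broken anchors have total weight at most $1/4$. By Lemma~\ref{lem:local}, no edge joins two unbroken anchors. The broken anchors thus form a vertex cover, and the discarded anchors have weight at most $1/2$. Let $T$ be the set of anchors that are broken or discarded. Then $w(T)<1$.

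Suppose that $\Delta_T(k)$ is finite and is attained by $a'\notin T$. The decoder uses an anchor $a$ with $r_a(k)\le r_{a'}(k)$. Neither is discarded, so they are not joined by an edge. Hence
\[
|\phi_a(k)-f(\x_k)|\le|\phi_a(k)-\phi_{a'}(k)|+|\phi_{a'}(k)-f(\x_k)|\le3\omega(\Delta_T(k)).
\]
Clipping does not increase the error. If $\Delta_T(k)=\infty$, the error is at most $2M\le3\omega(\infty)$. Squaring, averaging over $k$ and summing over the $m$ coordinates completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:weights}}
Let $\mathcal H=\{A\subseteq[K]:W(A)>32P_n\}$. If $\mathcal H$ is empty, take $p=0$. Otherwise, minimize $p([K])$ subject to $p\ge0$ and $p(A)\ge1$ for all $A\in\mathcal H$. This program is feasible because the members of $\mathcal H$ are nonempty. We must show that its value is at most $8n$.

Suppose that the value is larger. Normalizing an optimal dual solution gives a probability distribution on $\mathcal H$ with $\Pr[k\in A]\le1/(8n)$ for every $k$. Draw $A_1,\dots,A_{2n}$ independently from it, and define
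\[
\rho_i(k):=\delta(\x_k,A_i^c),\qquad
E_i:=\{k:\rho_i(k)>\rho_j(k)\text{ for all }j\ne i\},\qquad
A_i^\circ:=A_i\setminus\bigcup_{j\ne i}A_j .
\]
The sets $E_i$ are disjoint. Let $k\in A_i^\circ$ and $l\notin E_i$. For some $j\neq i$ we have $\rho_i(l)\le\rho_j(l)$. Since $k\notin A_j$, we also have $\rho_j(l)\le\norm{\x_l-\x_k}$. The triangle inequality gives $\rho_i(k)\le2\norm{\x_l-\x_k}$. Thus $\delta(\x_k,E_i^c)\ge\rho_i(k)/2$ for every $k\in A_i^\circ$, and \eqref{eq:doubling} yields
\[
W(E_i)\ge\frac1{16}\Big(W(A_i)-\frac1K\sum_{k\in A_i\setminus A_i^\circ}\omega(\rho_i(k))^2\Big).
\]
Given $A_i$, each of its elements belongs to one of the other sets with probability at most $1/4$. The subtracted term therefore has conditional expectation at most $W(A_i)/4$. By Markov's inequality, with probability at least $1/2$ we have $W(E_i)\ge W(A_i)/32>P_n$. The expected number of such $i$ is at least $n$. Some outcome thus has $n$ disjoint sets of loss greater than $P_n$, contrary to the definition of $P_n$.\hfill$\square$

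\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
We apply Proposition~\ref{prop:anchor} to the three designs. We call $1+b_a+\gamma w_a$ the \emph{cost} of anchor $a$. Throughout, $T$ is a set of anchors with $w(T)<1$.

\subsection{Hierarchical Design}
Put $\theta=\kappa^{-1/t}$. Fix $i<t$ and $k$, condition on $S_i$, and list $S_i$ in order of distance from $\x_k$. The level-$i$ anchor at the $j$-th element serves $k$ only if none of the first $j$ elements belongs to $S_{i+1}$. The expected number of level-$i$ anchors serving $k$ is therefore at most $\sum_{j\ge1}(1-\theta)^j\le\kappa^{1/t}$. Also, $\mathbb E|S_t|\le1+K/\kappa\le2K/\kappa$. By Markov's inequality we can fix a realization with
\[
\sum_{i<t}\sum_{o\in S_i}|I_{(i,o)}|\le3tK\kappa^{1/t},\qquad|S_t|\le6K/\kappa .
\]
Each level $i<t$ has at most $K$ anchors and total weight at most $8n$. Together these levels cost at most $tK+3tK\kappa^{1/t}+8t\gamma n$. If $\kappa=d_0$, level $t$ costs at most $d_0|S_t|+8\gamma n\le6K+8\gamma n$. If $\kappa=\gamma<d_0$, it costs at most $K+(1+\gamma)|S_t|\le13K$. So $Ct(\gamma n+K\kappa^{1/t})$ workers suffice.

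Write $a_i(l)=(i,\pi_{S_i}(l))$, and let
\[
A:=\{l\in[K]:a_i(l)\in T\text{ for some }0\le i\le t\}.
\]
If $\kappa=\gamma<d_0$, the anchors of level $t$ have weight $1$, so none belongs to $T$. In both cases, every $(i,o)\in T$ thus has weight $p(\pi_{S_i}^{-1}(o))$. Hence $p(A)\le w(T)<1$, and $W(A)\le32P_n$. We claim that
\begin{equation}\label{eq:stretch}
\Delta_T(k)\le(2t+1)\,\delta(\x_k,A^c)\qquad(k\in[K]).
\end{equation}
This is trivial if $A=[K]$. Otherwise, take $l\in A^c$ with $r:=\norm{\x_k-\x_l}=\delta(\x_k,A^c)$. None of the anchors $a_i(l)$ belongs to $T$. We follow the stretch argument of \cite{tz}.

Suppose that $i<t$ and $\delta(\x_l,S_i)\le2ir$, which is true for $i=0$. The center of $a_i(l)$ is then within $(2i+1)r$ of $\x_k$. If $a_i(l)$ serves $k$, then \eqref{eq:stretch} follows. If it does not, the definition of its served set gives $\delta(\x_k,S_{i+1})\le(2i+1)r$. Hence $\delta(\x_l,S_{i+1})\le(2i+2)r$, and we continue with $i+1$.

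If we reach level $t$, then $\delta(\x_l,S_t)\le2tr$. The centers of $a_t(l)$ and $a_t(k)$ are then both within $(2t+1)r$ of $\x_k$. If $\kappa=d_0$, the anchor $a_t(l)$ serves $k$ and is not in $T$. Otherwise, $a_t(k)$ serves $k$ and is not in $T$. This proves \eqref{eq:stretch}.

By Proposition~\ref{prop:anchor} and \eqref{eq:doubling}, the error is at most $9m(2t+1)^4\cdot32P_n$.

\subsection{Full-Gradient Design}
The total cost is at most $(d+1)q+8\gamma n$. Let $A$ be the set of $l$ for which the anchor centered at $\pi_S(l)$ belongs to $T$. Then $p(A)=w(T)<1$, so $W(A)\le32P_n$. For every $k$ and every $l\in A^c$,
\[
\Delta_T(k)\le\norm{\x_k-\x_l}+\delta(\x_l,S)\le2\norm{\x_k-\x_l}+\delta(\x_k,S).
\]
Hence $\Delta_T(k)\le3\max\{\delta(\x_k,A^c),\delta(\x_k,S)\}$. The error is at most $9m\cdot81(32P_n+Q_q)$.

\subsection{Two-Level Design}
The anchors of weight $1$ indexed by $S$ cost at most $n+K+\gamma n$ in total. None of them belongs to $T$, so $\Delta_T(k)\le\delta(\x_k,S)$ for all $k$. If $Q_n=0$, the error is zero. Otherwise, the added anchors cost $K+\gamma n$. Let $A$ be the set of $k$ whose added anchor belongs to $T$. Then $\Delta_T(k)=0$ for $k\notin A$, and
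\[
\frac1K\sum_k\omega(\Delta_T(k))^2\le\frac1K\sum_{k\in A}\omega(\delta(\x_k,S))^2=\frac{Q_n}n\,w(T)\le\frac{Q_n}n .
\]
Proposition~\ref{prop:anchor} completes the proof.\hfill$\square$

\section{Proof of Corollary~\ref{cor:main}}
Since $\gamma\le N$, we have $n_0\le2N/\gamma$. Theorem~\ref{th:lower} and \eqref{eq:scale} give
\[
\Ropt\ge mP_{240^2n_0}\ge mP_{\lceil2\cdot240^2N/\gamma\rceil}.
\]
For the upper bound, let $C_1$ be an integer that can serve as the constant in Theorem~\ref{th:upper}. Put $c=1/(4C_1^2)$, and assume $N\ge2C_1tK\kappa^{1/t}$. Let $n'=\lceil cN/(t^5\gamma)\rceil$. If $n'=1$, use $\Ropt\le mM^2=mP_1$. Otherwise $n'\le2cN/(t^5\gamma)$, so $n=C_1t^4n'$ satisfies $C_1t\gamma n\le N/2$. Theorem~\ref{th:upper}(a) and \eqref{eq:scale} then give $\Ropt\le C_1mt^4P_n\le mP_{n'}$.\hfill$\square$

\section{Proof of Theorem~\ref{th:compare}}
\subsection{The Two Inequalities}
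Let $S$ attain $Q_n$. Among any $2n$ disjoint sets, at least $n$ are contained in $S^c$. By \eqref{eq:super}, their losses sum to at most $Q_n$. This proves $P_{2n}\le Q_n/n$.

For the second inequality, take $p$ from Lemma~\ref{lem:weights}. If $p([K])<1$, then $Q_{8n}\le M^2=W([K])\le32P_n$, and we are done. Otherwise, let $r_k$ be the least $r\ge0$ with $p(B(k,r))\ge1$. The triangle inequality gives $|r_k-r_l|\le\norm{\x_k-\x_l}$.

Scan the indices in increasing order of $r_k$, and select $k$ if $B(k,r_k)$ is disjoint from the balls selected before it. Each selected ball has weight at least $1$, so at most $8n$ indices are selected. Every $\x_k$ is within $2r_k$ of a selected point. Hence
\begin{equation}\label{eq:filter}
Q_{8n}\le\frac{16}K\sum_k\omega(r_k)^2 .
\end{equation}

Next, scan the indices with $r_k>0$ in any order. Put $k$ in a set $Y$ unless it belongs to $B(y,r_y/4)$ for some $y$ already in $Y$. These balls cover all indices with $r_k>0$, and distinct $y,y'\in Y$ satisfy $\norm{\x_y-\x_{y'}}>\min\{r_y,r_{y'}\}/4$. As in \cite{ckr,gkl}, choose $\theta$ uniformly in $[1/4,1/2]$ and, independently, a uniformly random order on $Y$. Let $A_y$ consist of the indices in $B(y,\theta r_y)$ that lie in no earlier ball $B(y',\theta r_{y'})$.

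The sets $A_y$ are disjoint, and each has weight less than $1$. As long as two sets have weight less than $1/2$, replace them by their union. This ends with at most $16n+1$ sets, each of weight less than $1$. By \eqref{eq:super} and Lemma~\ref{lem:weights}, every outcome satisfies
\begin{equation}\label{eq:merge}
\sum_{y\in Y}W(A_y)\le17n\cdot32P_n .
\end{equation}

Fix $k$ with $r_k>0$, and put
\[
\epsilon:=\frac1{32(1+4D)},\qquad \sigma_y:=\frac{\norm{\x_k-\x_y}-\epsilon r_k}{r_y}\quad(y\in Y).
\]
Call $y$ \emph{relevant} if $\sigma_y\le1/2$. In that case $|r_k-r_y|\le\norm{\x_k-\x_y}\le r_y/2+r_k/4$. It follows that $r_k/2\le r_y\le5r_k/2$ and $y\in B(k,2r_k)$. Relevant points are thus more than $r_k/8$ apart. Since $B(k,2r_k)$ is covered by at most $2^{5D}$ balls of radius $r_k/16$, there are at most $2^{5D}$ relevant points.

Let $y$ be the first point in the random order with $\sigma_y\le\theta$. It exists because the balls $B(y,r_y/4)$ cover $k$. All earlier balls miss $B(k,\epsilon r_k)$. If $\theta\ge\sigma_y+4\epsilon$, then $\theta r_y\ge\norm{\x_k-\x_y}+\epsilon r_k$, and so $B(k,\epsilon r_k)\subseteq A_y$.

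Now sort the relevant points by $\sigma_y$. For the $j$-th one, the event $\sigma_y\le\theta<\sigma_y+4\epsilon$ has probability at most $16\epsilon$. Given such a $\theta$, at least $j$ points satisfy $\sigma_{y'}\le\theta$, so this point comes first among them with probability at most $1/j$. Consequently, $B(k,\epsilon r_k)$ lies in a single $A_y$, except with probability at most
\[
16\epsilon\sum_{j\le2^{5D}}\frac1j\le16\epsilon(1+4D)=\frac12 .
\]
Using \eqref{eq:doubling} and \eqref{eq:filter}, we obtain
\[
\mathbb E\sum_yW(A_y)\ge\frac1{2K}\sum_k\omega(\epsilon r_k)^2\ge\frac{\epsilon^4}{32}\,Q_{8n}.
\]
Together with \eqref{eq:merge}, this proves the second inequality.

\subsection{Sharpness}
Divide $[0,1]^d$ into $K=d^d$ equal cubic cells, and take their centers as the batch. After shrinking the batch, we have $\omega(r)=\eta r^2$ at all distances that occur. A further change of scale multiplies $P_n$ and $Q_{n^2}$ by the same factor. So we may compute in the unit cube with $\omega(r)=r^2$. Every point of a cell is within $1/(2\sqrt d)$ of its center.

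Let $n=2^d$. Singletons show that $P_n>0$. Define $u>0$ by $\Phi(-u)=1/n$. Since $\Phi(-u)\ge(2\pi)^{-1/2}e^{-(u+1)^2/2}$, we have $u\ge c\sqrt d$.

Among any $n$ disjoint sets, some set $A$ has $|A|\le K/n$. For $r>0$, let $\Gamma_r$ be the union of the cells whose centers satisfy $\delta(\x_k,A^c)>r+d^{-1/2}$. The $r$-neighborhood of $\Gamma_r$ in the cube is contained in the cells of $A$, so its volume is at most $\Phi(-u)$. Isoperimetry gives
\[
\operatorname{vol}(\Gamma_r)\le\Phi(-u-r)\le e^{-ur}\Phi(-u)=e^{-ur}/n .
\]
The inequality $(v+v')^4\le8(v^4+v'^4)$ now yields
\[
W(A)\le\frac8n\Big(d^{-2}+\int_0^\infty4r^3e^{-ur}\,dr\Big)=\frac{8(d^{-2}+24u^{-4})}n .
\]
Therefore $P_n\le C/(nd^2)$.

On the other hand, let $|S|\le n^2=4^d$. Since $d\ge40$, a cell with $\delta(\x_k,S)\le\sqrt d/80$ lies in a ball of radius $\sqrt d/40$ around a point of $S$. A ball of radius $r$ in $\R^d$ has volume at most $(2\pi e/d)^{d/2}r^d$. These balls thus have total volume at most $(\sqrt{2\pi e}/10)^d<1/2$. At least half of the inputs satisfy $\delta(\x_k,S)>\sqrt d/80$, so $Q_{n^2}\ge cd^2$. Hence $Q_{n^2}/n\ge cd^4P_n$.\hfill$\square$

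\section{Proof of Corollary~\ref{cor:rate}}
Put $n=\lceil N/\gamma\rceil$, so that $n_0\le n\le2N/\gamma$. The lower bound in \eqref{eq:allN} follows from Theorem~\ref{th:lower} and $P_{n_0}\ge P_n\ge c(1+D)^{-4}Q_{8n}/n$.

For the upper bound, put $n=\lfloor cN/\gamma\rfloor$ and $q=\lfloor cN/d\rfloor$, with $c$ small. If $n=0$ or $q=0$, the bound follows from $\Ropt\le mM^2=mQ_0$; in the first case note that $\gamma/N>c$. Otherwise, apply Theorem~\ref{th:upper}(b) with $2n$ in place of $n$. By Theorem~\ref{th:compare},
\[
\Ropt\le Cm(Q_q+P_{2n})\le Cm(Q_q+Q_n/n),
\]
and $1/n\le2\gamma/(cN)$. If $N\ge CK$, use Theorem~\ref{th:upper}(c) instead, which does not involve $q$.

Finally, assume the covering hypothesis. Choosing one input in each covering ball that contains an input gives $Q_n\le\eta^2(2L)^4n^{-4/s}$. If $N\ge C(K+\gamma)$, then $n\ge1$, and Theorem~\ref{th:upper}(c) gives \eqref{eq:rate}. The constant is absolute because $1+4/s\le5$.\hfill$\square$

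\end{document}
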